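# Infeasibility Detection with Lagrangian Hessians: The Exponent 2/7 for Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many evaluations are needed to solve a convex program with $m$ constraints, or to prove it infeasible, when an evaluation returns function values, gradients and one Hessian of the Lagrangian. For convex quadratic functions on a known compact convex set, we present a deterministic penalty method that needs $O(m^{2/7}\log^{4/3}m)$ evaluations per digit of accuracy, whether or not the problem is feasible. The corresponding bound for interior methods is $O(\sqrt m)$. We prove that the exponent $2/7$ is optimal among deterministic methods whose bounds do not depend on the number of variables; the hard instances have exponentially many variables. Randomization lowers the exponent to $1/4$ at the price of further logarithmic factors, one of them in the dimension. Only evaluations are counted, and convex subproblems are assumed to be solved exactly.

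## 1 Introduction

A nonlinear programming solver must be prepared for two outcomes: a solution, or evidence that none exists. In branch and bound the second outcome is routine, and the cost of reaching it matters as much as the cost of the first.

Byrd, Curtis and Nocedal [5] drew attention to the large number of evaluations that solvers spend on infeasible problems. They showed that a single penalty-SQP iteration, with no switch to a restoration phase, converges quadratically near a nondegenerate infeasible stationary point. Fast local rates have since been established for other SQP and interior methods [4, 11]. These results describe the last few iterations, and they do not say how many evaluations are needed in total. In this paper we answer that question, in terms of the number of constraints, for convex quadratic constraints.

We consider the problem

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g_i(x)\ge0,\quad i=1,\dots,m, \tag{1.1}$$

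where $m\ge2$, $f$ is convex, the $g_i$ are concave, and $X\subset\mathbb R^n$ is a known compact convex set. Infeasibility is measured by

$$v(x)=\sum_{i=1}^m\max\{-g_i(x),0\},\qquad \hat v=\min_{x\in X}v(x). \tag{1.2}$$

The functions are accessed through the usual solver interface. An *evaluation* at $(x,\lambda)$ returns the values and gradients of $f,g_1,\dots,g_m$, together with the single matrix

$$W(x,\lambda)=\lambda_0\nabla^2f(x)-\sum_{i=1}^m\lambda_i\nabla^2g_i(x). \tag{1.3}$$

An *extended evaluation* also returns $\nabla^2f(x)p$ and all $\nabla^2g_i(x)p$ for one chosen vector $p$. For quadratic functions these products are differences of gradients, so an extended evaluation costs two ordinary ones.

Our results are as follows.

1. For quadratic functions, a deterministic method minimizes the penalty function $\rho f+v$ to accuracy $\epsilon$ in $O(m^{2/7}\log^{4/3}m\,\log(2+\Delta_0/\epsilon))$ evaluations, where $\Delta_0$ measures the initial scale (Theorem 4.1). No feasibility, constraint qualification or strong convexity is assumed. For small $\rho$ the method solves (1.1) approximately or certifies infeasibility (Corollary 4.2). With extended evaluations, the result carries over to functions whose Hessians vary by a bounded factor on $X$.
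2. Every deterministic method, whatever its memory and computing power, needs $\Omega(m^{2/7})$ evaluations to distinguish strictly feasible quadratic problems from those with $\hat v>1$, when $n$ is exponentially large (Theorem 5.2). This matches the first result up to a power of $\log m$.
3. For the same problem classes as in the first result, a randomized method attains the exponent $1/4$, with further logarithmic factors that include $\log n$ (Theorem 4.3).

To our knowledge, the best earlier dimension-independent bound at high accuracy is that of interior methods, which take $O(\sqrt m)$ Newton steps per digit with $O(1)$ evaluations per step [21]. The second-order methods in [13, 18] use every constraint Hessian, and hence of order $m$ evaluations per iteration. Cube-root bounds are known from width reduction and ball acceleration [8, 1, 6]. They cover sums and maxima of least squares residual norms [7, 16], for which the bounds grow polynomially in $1/\epsilon$.

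Our method goes below the cube root by choosing some multipliers for the sole purpose of gathering information. With $T$ such *probes* it determines every scaled constraint Hessian to within $O(T^{-1/2})$ times their sum. It then needs about $(m/\sqrt T)^{1/3}$ further evaluations to reduce the error by a constant factor. The two costs balance at $T=m^{2/7}$.

We stress that the results concern information. The subproblems are convex programs with $m+1$ quadratic constraints, far more expensive than the linear systems used in [21, 7, 16], and our constants are large. We claim no gain in arithmetic cost and no result for nonconvex problems.

Section 2 presents the method, and Section 3 analyzes it for probes of a given accuracy. Section 4 constructs the probes and derives the upper bounds. Section 5 proves the lower bounds. Throughout, $\preceq$ is the semidefinite order and the constants in $O(\cdot)$ are absolute.

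## 2 A Penalty Framework with Stored Hessians

As in [5], we minimize $\phi(x)=\rho f(x)+v(x)$, where the parameter $\rho\ge0$ multiplies the objective. Write $\psi_0=\rho f$ and $\psi_i=-g_i$. Unless stated otherwise, $i$ ranges over the $M=m+1$ indices $0,\dots,m$.

**Assumptions 2.1** *The set $X$ is compact and convex, and the following conditions hold.*

*(a) (Stable curvature) The functions $\psi_i$ are twice continuously differentiable near $X$, and for a known $\kappa\ge1$,*
$$0\preceq\nabla^2\psi_i(x)\preceq\kappa\nabla^2\psi_i(x')\quad\text{for all }x,x'\in X.$$

*(b) (Initial scale) We are given $x_0\in X$ and $\Delta_0>0$ such that $\sum_i|\nabla\psi_i(x_0)^T(x-x_0)|\le\Delta_0$ for all $x\in X$.*

Convex quadratic functions satisfy (a) with $\kappa=1$, and their Hessians may be singular.

We introduce elastic variables $r=(r_0,\dots,r_m)$ and let

$$z=(x,r),\qquad s_i(z)=r_i-\psi_i(x),\qquad a^Tz=\sum_ir_i,\qquad Z=\{z: x\in X,\ r_1,\dots,r_m\ge0\}.$$

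Minimizing $\phi$ is equivalent to

$$\min_{z\in Z}\ a^Tz\quad\text{s.t.}\quad s_i(z)\ge0\ \text{ for all } i. \tag{2.1}$$

This problem is strictly feasible even when (1.1) is infeasible. Fix a minimizer $x^*$ of $\phi$ on $X$. Let $z^*=(x^*,r^*)$ be the corresponding solution of (2.1), with $r_0^*=\psi_0(x^*)$ and $r_i^*=\max\{\psi_i(x^*),0\}$ for $i\ge1$.

The method proceeds in phases. A phase starts from a point $z\in Z$ with all $s_i(z)>0$ and uses the scaled quantities

$$\sigma_i(d)=1+\frac{\nabla s_i(z)^Td}{s_i(z)},\qquad B_i=-\frac{\nabla^2s_i(z)}{2\kappa s_i(z)},\qquad q_i(d)=d^TB_id. \tag{2.2}$$

By Taylor's theorem and Assumption 2.1(a), whenever $z+d\in Z$,

$$\sigma_i(d)-\kappa^2q_i(d)\ \le\ \frac{s_i(z+d)}{s_i(z)}\ \le\ \sigma_i(d)-q_i(d). \tag{2.3}$$

Let $B=\sum_iB_i$. In Sections 2 and 3, $\|d\|$ denotes the seminorm $(d^TBd)^{1/2}$.

One extended evaluation yields any one linear combination of the $B_i$, together with all the products $B_id$ for one $d$. The individual matrices $B_i$ are not available. Instead we suppose that $T$ evaluations, the probes, produce symmetric matrices $\tilde B_i$ with

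$$B_i\preceq\tilde B_i\preceq B_i+\eta B\quad\text{for all }i, \tag{2.4}$$

for some $\eta>0$. The parameters of the method are

$$L=30+\log_2M,\quad \alpha=\frac1{50\kappa^2L},\quad \Gamma=5000\kappa^4LM,\quad N=\lceil(2\eta\Gamma)^{1/3}\rceil,\quad \omega=\frac{4\eta}{N^2}. \tag{2.5}$$

**Algorithm I: Penalty Method**

Initialize: $r_0=\psi_0(x_0)+\Delta_0/M$, $r_i=\max\{\psi_i(x_0),0\}+\Delta_0/M$ for $i\ge1$, $z=(x_0,r)$, and $\Delta=2\Delta_0$.

While $\Delta>\epsilon$:

1. Form the functions $\sigma_i$ and the matrix $B$ at $z$.
2. Probe to obtain matrices $\tilde B_i$ satisfying (2.4).
3. Compute a step $\bar d$ by Algorithm II.
4. Set $z\leftarrow z+\alpha\bar d$ and $\Delta\leftarrow(1-\alpha/2)\Delta$.

The step is an average of $N$ trial steps, each taken from the compact convex set

$$P=\{d:\ z+d\in Z,\ \ -\Delta\le a^Td\le0,\ \ 0\le\sigma_i(d)\le\Gamma\text{ for all }i\},$$

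which contains $0$. The worst violation of the inequalities $q_i\le\sigma_i$ is measured by

$$F(d)=N^{-2}\max\{0,\ \max_i\,[q_i(d)-\sigma_i(d)]\}.$$

Given a center $c_k$, we define the model $\tilde F_k$ in the same way, with $q_i$ replaced by

$$\tilde q_{k,i}(d)=q_i(c_k)+2(B_ic_k)^T(d-c_k)+(d-c_k)^T\tilde B_i(d-c_k).$$

This model is convex, and $\tilde F_k\ge F$ by (2.4).

**Algorithm II: Step Computation**

Initialize: $c_1=0$, $\theta_0=1$, and $w_i^1=1/M$ for all $i$.

For $k=1,\dots,N$:

a. Let $\pi^k=w^k/\sum_iw_i^k$. Let $y_i^1\equiv0$, and $y_i^k(d)=q_i(d)/(1+\sigma_i(d_{k-1}))$ if $k\ge2$. Define
$$Q_k(d)=\sum_i\pi_i^ky_i^k(d),\qquad h_k(d)=\frac{16\,a^Td}{\Delta}-\sum_i\Big(\frac1M+2\pi_i^k\Big)\ln(1+\sigma_i(d))+Q_k(d).$$

b. Let $d_k$ solve
$$\min_{d\in P}\ h_k(d)+\tilde F_k(d)+\tfrac\omega2\|d-c_k\|^2. \tag{2.6}$$
Let $\nu\ge0$, with $\sum_i\nu_i\le1$, be optimal multipliers for the maximum in $\tilde F_k$.

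c. With $E_k=N^{-2}\sum_i\nu_i(\tilde B_i-B_i)$ and $B^\dagger$ the pseudoinverse of $B$, set
$$c_{k+1}=d_k+\tfrac2\omega B^\dagger E_k(d_k-c_k).$$

d. With the convention $11/0=\infty$, set
$$w_i^{k+1}=w_i^k\big(1+\min\{1,\,y_i^k(d_k)/N\}\big),\qquad \theta_k=\min\{1,\ 2\theta_{k-1},\ 11/\sqrt{F(d_k)}\}.$$

Return $\bar d=\Theta^{-1}\sum_{k=1}^N\theta_kd_k$, where $\Theta=\sum_{k=1}^N\theta_k$.

An iteration of Algorithm II uses two extended evaluations. The first gives the matrix of $Q_k$ and the products $B_ic_k$, and the second gives the products $B_id_k$. A phase therefore costs $2+T+2N$ extended evaluations.

Step c is an extragradient correction in the manner of Solodov and Svaiter [22], and Step d is a multiplicative weights update [3]. The interplay between the two curvature terms is inspired by width reduction [8]. The approximate term $\tilde F_k$ prevents large violations, while the exact term $Q_k$ prevents moderate violations from recurring in the same constraint.

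## 3 Global Convergence

We show that every phase begins at a point satisfying

$$z\in Z,\qquad s_i(z)>0\ \text{ for all }i,\qquad a^T(z-z^*)\le\Delta,\qquad \sum_i\sigma_i(z^*-z)\le\Gamma. \tag{3.1}$$

The last inequality is a weak centrality condition. It bounds the distance to the solution without reference to any condition number. Indeed, let $d^*=z^*-z$ and $\sigma_i^*=\sigma_i(d^*)$. Since $s_i(z^*)\ge0$, conditions (2.3) and (3.1) give

$$0\le q_i(d^*)\le\sigma_i^*,\qquad \|d^*\|^2\le\Gamma,\qquad d^*\in P. \tag{3.2}$$

The argument has three steps. We bound the trial steps on average, deduce a bound for each constraint at $\bar d$, and then restore (3.1). The following convex function is used only in the analysis:

$$U(d)=\frac1M\sum_i\frac{\sigma_i^*}{1+\sigma_i(d)}.$$

**Lemma 3.1** *Suppose that (2.4) and (3.1) hold, and let $o_k=a^T(d_k-d^*)/\Delta$. Then $|o_k|\le1$ and*

$$\sum_{k=1}^No_k\le\frac N4,\qquad \sum_{k=1}^N\big[U(d_k)+Q_k(d_k)+F(d_k)\big]\le20N. \tag{3.3}$$

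**Proof.** The bound on $o_k$ holds because $d_k,d^*\in P$. Fix $k$, and let $\delta=d_k-c_k$ and $\zeta=c_{k+1}-d_k$. By (2.4) and (2.5) we have $0\preceq E_k\preceq(\omega/4)B$. In particular, the range of $E_k$ lies in that of $B$, so

$$\omega B\zeta=2E_k\delta,\qquad \|\zeta\|\le\tfrac12\|\delta\|.$$

Define the convex function $G(d)=N^{-2}\sum_i\nu_i[q_i(d)-\sigma_i(d)]$. By (3.2), $G(d^*)\le0$. Since the multipliers $\nu$ attain the maximum in $\tilde F_k(d_k)$,

$$G(d_k)=\tilde F_k(d_k)-\delta^TE_k\delta\ \ge\ F(d_k)-\tfrac\omega4\|\delta\|^2. \tag{3.4}$$

The optimality condition for (2.6), tested at $d^*$, is

$$\big[\nabla h_k(d_k)+\nabla G(d_k)+(2E_k+\omega B)\delta\big]^T(d_k-d^*)\le0. \tag{3.5}$$

We bound the three terms from below. First, $(2E_k+\omega B)\delta=\omega B(\zeta+\delta)$, and

$$2(\zeta+\delta)^TB(d_k-d^*)=\|c_{k+1}-d^*\|^2-\|c_k-d^*\|^2+\|\delta\|^2-\|\zeta\|^2.$$

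The last two terms sum to at least $\frac34\|\delta\|^2$. Second, $\nabla G(d_k)^T(d_k-d^*)\ge G(d_k)$ by convexity. Inserting these bounds and (3.4) into (3.5), and dropping a nonnegative multiple of $\|\delta\|^2$, we obtain

$$\nabla h_k(d_k)^T(d_k-d^*)+F(d_k)\le\tfrac\omega2\big(\|c_k-d^*\|^2-\|c_{k+1}-d^*\|^2\big). \tag{3.6}$$

Third, consider $h_k$. Its logarithmic terms contribute

$$\sum_i\Big(\frac1M+2\pi_i^k\Big)\frac{\sigma_i^*-\sigma_i(d_k)}{1+\sigma_i(d_k)}\ \ge\ U(d_k)+2\sum_i\frac{\pi_i^k\sigma_i^*}{1+\sigma_i(d_k)}-3.$$

The weights never decrease and at most double in one iteration, so $\pi^{k+1}\le2\pi^k$. Together with (3.2), this shows that the middle term on the right is at least $Q_{k+1}(d^*)$, where $Q_{N+1}$ is also defined by Step a. Using the convexity of $Q_k$, we conclude that

$$\nabla h_k(d_k)^T(d_k-d^*)\ge16o_k+U(d_k)+Q_k(d_k)+Q_{k+1}(d^*)-Q_k(d^*)-3.$$

We substitute this in (3.6) and sum over $k$. Since $Q_1=0$, $Q_{N+1}\ge0$, and $\frac\omega2\|d^*\|^2\le2\eta\Gamma/N^2\le N$, we get

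$$\sum_k\big[16o_k+U(d_k)+Q_k(d_k)+F(d_k)\big]\le4N.$$

Both bounds in (3.3) follow, because $U,Q_k,F\ge0$ and $o_k\ge-1$. □

An individual trial step may violate $q_i\le\sigma_i$ by an amount of order $N^2$ or more. The next result shows that the average is much better behaved.

**Lemma 3.2** *Suppose that (2.4) and (3.1) hold, and let $\bar\sigma_i=\sigma_i(\bar d)$. Then $\bar d\in P$ and*

$$a^T(\bar d-d^*)\le\Delta/2,\qquad U(\bar d)\le24,\qquad q_i(\bar d)\le6L\bar\sigma_i+350L^2\ \text{ for all }i. \tag{3.7}$$

**Proof.** We first bound $\Theta$. If $\theta_k<1$, then $4^{k-j}<F(d_j)/121$ for some $j\le k$. For a given $j$, at most $F(d_j)/121$ values of $k\ge j$ satisfy this inequality. By (3.3), at most $20N/121\le N/6$ of the $\theta_k$ are less than one, and so $\Theta\ge5N/6$. It follows that

$$\sum_k\theta_ko_k\le\frac N4+(N-\Theta)\le\frac{5N}{12}\le\frac\Theta2,\qquad U(\bar d)\le\frac{20N}\Theta\le24.$$

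This proves the first two bounds, and $\bar d\in P$ by convexity.

Now fix $i$ and write $y_k=y_i^k(d_k)$. The total weight starts at one and grows by a factor of at most $1+Q_k(d_k)/N$ in iteration $k$. By (3.3) it never exceeds $\exp(20)$. Since $1+t\ge2^t$ on $[0,1]$, the formula for $w_i^{N+1}$ gives

$$\sum_k\min\{1,y_k/N\}\le\log_2M+20/\ln2\le L-1. \tag{3.8}$$

Call $k$ *exceptional* if $k=1$ or $y_k>N$, and *regular* otherwise. By (3.8), there are at most $L$ exceptional indices, and the regular $y_k$ sum to at most $NL$.

For the regular indices we use the Cauchy–Schwarz inequality, together with $\theta_k\le1$ and $\theta_k\le2\theta_{k-1}$:

$$\sum_{k\text{ regular}}\theta_k\sqrt{q_i(d_k)}\le\sqrt{NL}\,\Big(\sum_{k\ge2}\theta_k(1+\sigma_i(d_{k-1}))\Big)^{1/2}\le\sqrt{2NL\Theta(1+\bar\sigma_i)}.$$

For the exceptional indices we use $\sqrt{q_i}\le\sqrt{\sigma_i}+N\sqrt F$, the bound $\theta_k\sqrt{F(d_k)}\le11$, and the concavity of the square root:

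$$\sum_{k\text{ exceptional}}\theta_k\sqrt{q_i(d_k)}\le\Theta\sqrt{\bar\sigma_i}+11NL.$$

The function $\sqrt{q_i}$ is a seminorm. Adding the two bounds, dividing by $\Theta$, and using $L\ge31$, we find

$$\sqrt{q_i(\bar d)}\le\sqrt{2.4L(1+\bar\sigma_i)}+\sqrt{\bar\sigma_i}+13.2L\le\sqrt{3L(1+\bar\sigma_i)}+13.2L.$$

Squaring gives $q_i(\bar d)\le6L(1+\bar\sigma_i)+349L^2$, which implies the last bound in (3.7). □

**Lemma 3.3** *Under Assumptions 2.1, condition (3.1) holds initially. It is preserved by every phase in which (2.4) holds.*

**Proof.** Consider the initial point, and let $t_i=|\nabla\psi_i(x_0)^T(x^*-x_0)|$, so that $\sum_it_i\le\Delta_0$. By convexity, $r_i-r_i^*\le t_i+\Delta_0/M$. The positive parts of the numbers $r_i-r_i^*$ therefore sum to at most $2\Delta_0$, which gives $a^T(z-z^*)\le2\Delta_0$. Since $\sum_i(r_i-r_i^*)\ge0$, their negative parts also sum to at most $2\Delta_0$. As $s_i(z)\ge\Delta_0/M$, we obtain

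$$\sum_i\sigma_i^*\le M+\frac M{\Delta_0}(2\Delta_0+\Delta_0)=4M\le\Gamma.$$

Now suppose that (3.1) holds at $z$, and let $z^+=z+\alpha\bar d$, which lies in $Z$. By (3.7),

$$a^T(z^+-z^*)=(1-\alpha)\,a^T(z-z^*)+\alpha\,a^T(\bar d-d^*)\le(1-\alpha/2)\Delta.$$

The choice of $\alpha$ and (3.7) also give

$$\kappa^2q_i(\alpha\bar d)\le\tfrac6{50}\alpha\bar\sigma_i+\tfrac{350}{2500}\le\tfrac17(1+\alpha\bar\sigma_i). \tag{3.9}$$

Since $\sigma_i(\alpha\bar d)=1-\alpha+\alpha\bar\sigma_i$, it follows from (2.3) that

$$s_i(z^+)\ge\tfrac34(1+\alpha\bar\sigma_i)\,s_i(z)>0. \tag{3.10}$$

It remains to verify centrality. We expand $s_i(z^*)$ about $z^+$ and use Assumption 2.1(a), (2.3), (3.2) and (3.9):

$$\frac{s_i(z^+)+\nabla s_i(z^+)^T(z^*-z^+)}{s_i(z)}\le\frac{s_i(z^*)}{s_i(z)}+\kappa^2q_i(d^*-\alpha\bar d)\le3\kappa^2\sigma_i^*+\tfrac27(1+\alpha\bar\sigma_i).$$

Let $\sigma_i^+$ denote the function (2.2) formed at $z^+$. By (3.10) and the inequality $1+\alpha\bar\sigma_i\ge\alpha(1+\bar\sigma_i)$,

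$$\sum_i\sigma_i^+(z^*-z^+)\le M\Big(\frac{4\kappa^2}\alpha U(\bar d)+1\Big)\le M(4800\kappa^4L+1)\le\Gamma.\qquad\square$$

We can now state the main result of this section.

**Theorem 3.4** *Suppose that Assumptions 2.1 hold and that the probes satisfy (2.4). Then every iterate of Algorithm I satisfies $\phi(x)\le\phi(x^*)+\Delta$. The algorithm stops after at most*

$$J=\lceil100\kappa^2L\ln(2+2\Delta_0/\epsilon)\rceil$$

*phases, each of which uses $T+O(1+(\eta\kappa^4LM)^{1/3})$ extended evaluations.*

**Proof.** By (3.1), $\phi(x)\le a^Tz\le a^Tz^*+\Delta=\phi(x^*)+\Delta$. After $j$ phases we have $\Delta\le2\Delta_0\exp(-j\alpha/2)$. The cost of a phase is $2+T+2N$, with $N$ given by (2.5). □

## 4 Choice of the Probing Multipliers

We now construct the matrices $\tilde B_i$. Each probe evaluates the sum of the $B_i$ over a group of indices. The groups come from the polynomial codes of Kautz and Singleton [15]. Such designs are known to recover each entry of a vector with an error proportional to its $\ell_1$ norm [19]. Here the entries are positive semidefinite matrices.

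Let $b$ be a prime with $M^{1/7}\le b\le2M^{1/7}$. Since $b^7\ge M$, we can assign to the indices $i$ distinct polynomials $\chi_i$ of degree at most six over the field $\mathbb F_b$. We evaluate the $T=b^2$ matrices

$$S_{t,u}=\sum_{l:\ \chi_l(t)=u}B_l,\qquad t,u\in\mathbb F_b,$$

and set

$$\tilde B_i=\frac1b\sum_{t\in\mathbb F_b}S_{t,\chi_i(t)}=B_i+\sum_{l\ne i}\frac{|\{t:\chi_l(t)=\chi_i(t)\}|}{b}\,B_l. \tag{4.1}$$

Two distinct polynomials agree at no more than six points, so (2.4) holds with $\eta=6/b$.

**Theorem 4.1** *Under Assumptions 2.1, Algorithm I with the probes (4.1) finds $x\in X$ with $\phi(x)\le\min_X\phi+\epsilon$ in*

$$O\big(\kappa^{10/3}\,m^{2/7}\log^{4/3}m\ \log(2+\Delta_0/\epsilon)\big) \tag{4.2}$$

*extended evaluations. If the functions are quadratic, then $\kappa=1$ and ordinary evaluations suffice.*

**Proof.** Apply Theorem 3.4 with $T\le4M^{2/7}$ and $\eta M\le6M^{6/7}$. □

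A single small value of $\rho$ serves both feasible and infeasible problems. The limit problem is that of optimization with least constraint violation [12]. Let $\hat f$ be the least value of $f$ among the minimizers of $v$ on $X$, and let $D_f>0$ be an upper bound on $\max_Xf-\min_Xf$.

**Corollary 4.2** *Let $\epsilon>0$ and $\rho=\epsilon/(2D_f)$, and suppose that Assumptions 2.1 hold. Run Algorithm I with the probes (4.1) and the tolerance $\epsilon'=\min\{\epsilon/2,\rho\epsilon\}$.*

*(a) Within the bound (4.2), with $\epsilon'$ in place of $\epsilon$, it returns $x\in X$ with $v(x)\le\hat v+\epsilon$ and $f(x)\le\hat f+\epsilon$.*

*(b) If an iterate satisfies $v(x)>\Delta+\epsilon/2$, then (1.1) is infeasible. If $\hat v>\epsilon$, this test succeeds within the bound (4.2) with $\hat v$ in place of $\epsilon$.*

**Proof.** By Theorem 3.4, every iterate satisfies $\rho f(x)+v(x)\le\rho\hat f+\hat v+\Delta$. Hence $v(x)\le\hat v+\Delta+\epsilon/2$. Since $v(x)\ge\hat v$, we also have $f(x)\le\hat f+\Delta/\rho$. These inequalities prove (a) and the first claim in (b). If $\hat v>\epsilon$, the test succeeds as soon as $\Delta\le\hat v/2$. □

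### 4.1 Randomized Probes

Random groups give an accuracy of order $1/T$ instead of $1/\sqrt T$, up to logarithms. For scalars this is the count-min sketch [10], which takes a minimum over repetitions. Matrices have no minimum, so we use a truncated mean, in the spirit of Minsker [17].

We need the matrix Chernoff inequality [23] in the following form. Let $Y_1,\dots,Y_R$ be independent symmetric matrices of order at most $n$, with $0\preceq Y_j\preceq\Lambda I$ and $\sum_j\mathbb EY_j\preceq\mu I$. Then $\sum_jY_j\preceq\frac32\mu I$ with probability at least $1-n\exp(-\mu/(12\Lambda))$.

**Theorem 4.3** *Suppose that Assumptions 2.1 hold, and let $0<\delta<1$. There are randomized probes with which Algorithm I, with probability at least $1-\delta$, finds $x\in X$ with $\phi(x)\le\min_X\phi+\epsilon$ in*

$$O\big(\kappa^{10/3}\,m^{1/4}\log^2m\ \log(nmJ/\delta)\ \log(2+\Delta_0/\epsilon)\big)$$

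*extended evaluations, where $J$ is as in Theorem 3.4.*

**Proof.** Restrict all matrices to the range of $B$, and choose coordinates in which $B=I$. Let $b=\lceil M^{1/4}\rceil$ and $R=\lceil384\ln(nMLJ/\delta)\rceil$. We maintain matrices $C_i$ and a scalar $\tau$ such that

$$0\preceq B_i-C_i\preceq\tau I. \tag{4.3}$$

Initially $C_i=0$ and $\tau=1$. While $\tau\ge8/b$, we perform the following round.

Draw $R$ independent partitions of the indices, placing each index independently and uniformly in one of $b$ groups, and evaluate all $bR$ group sums. Fix $i$, and let $D=B_i-C_i$. In partition $j$, the sum over the group containing $i$ equals $B_i+V_j$, where $V_j\succeq0$ and $\mathbb EV_j\preceq I/b$. We can therefore compute

$$\bar S=\frac1R\sum_j\varphi(D+V_j),\qquad\text{where}\quad\varphi(t)=\frac{t}{1+t/(8\tau)}.$$

The function $\varphi$ is operator monotone on $[0,\infty)$, and it satisfies $0\le\varphi(t)\le\min\{t,8\tau\}$. Moreover, $\varphi(t)\ge t-\tau/8$ on $[0,\tau]$. Hence the matrices $Y_j=\varphi(D+V_j)-\varphi(D)$ satisfy

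$$0\preceq Y_j\preceq8\tau I,\qquad \mathbb EY_j\preceq\Big(\frac1b+\frac\tau8\Big)I\preceq\frac\tau4I.$$

Conditionally on the earlier rounds, the Chernoff inequality shows that

$$D-\tfrac\tau8I\preceq\bar S\preceq D+\tfrac{3\tau}8I$$

with probability at least $1-n\exp(-R/384)$. In that event, replacing $C_i$ by $C_i+\bar S-\frac{3\tau}8I$ gives (4.3) with $\tau/2$. We do this for every $i$ and halve $\tau$.

After at most $\log_2b\le L$ rounds, the matrices $\tilde B_i=C_i+\tau I$ satisfy (2.4) with $\eta=8/b$, and we have used $T\le bRL$ probes. A union bound over indices, rounds and phases shows that the failure probability is at most $\delta$. The result now follows from Theorem 3.4. □

### 4.2 Exponential Terms

For sums of exponentials, as in geometric programming, $\kappa$ can be exponential in the size of $X$. A standard localization argument (see, for example, [14]) reduces this dependence to a linear one.

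Suppose that $0\preceq\nabla^2\psi_i(x)\preceq\exp(|x-x'|)\nabla^2\psi_i(x')$ on $X$, for a seminorm $|\cdot|$ in which $X$ has diameter at most $D\ge1$. This holds for nonnegative combinations of terms $\exp(u_j^Tx)$ plus convex quadratics, with $|x|=\max_j|u_j^Tx|$. Suppose also that $\Delta_0$ is valid in Assumption 2.1(b) for every starting point in $X$.

Given $x_j$, apply Theorem 4.1 on the set $x_j+(X-x_j)/D$, where $\kappa\le\exp(1)$, with tolerance $\epsilon/(2D)$. By convexity, the resulting point satisfies

$$\phi(x_{j+1})-\phi(x^*)\le(1-1/D)\big(\phi(x_j)-\phi(x^*)\big)+\epsilon/(2D).$$

Thus accuracy $\epsilon$ is reached in $O(D\,m^{2/7}\log^{4/3}m\,\log^2(2+D\Delta_0/\epsilon))$ extended evaluations.

## 5 Lower Bounds

Let $\mathcal Q(m,n)$ be the class of problems (1.1) in which:

- $X$ is the Euclidean unit ball of $\mathbb R^n$ and $f=0$;
- the $g_i$ are concave quadratics with $\sum_i\|\nabla g_i(0)\|_2\le m$;
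- either some $x\in X$ has $g_i(x)\ge1$ for all $i$, or $\hat v>1$.

The task is to decide which alternative holds. By Corollary 4.2 with $x_0=0$, $\Delta_0=m$ and $\epsilon=D_f=1$, this takes $O(m^{2/7}\log^{7/3}m)$ evaluations for every $n$.

We use a resisting oracle that reveals a chain of directions one link at a time [20, 2]. The new difficulty is that each unrevealed link must cancel exactly in all the Lagrangian Hessians returned so far. The following lemma provides the cancellation. Its averaging argument resembles the one used for leverage scores in [9].

**Lemma 5.1** *Let $\mathcal S$ be an index set with $|\mathcal S|\ge2K$, and let at most $K$ vectors in $\mathbb R^{\mathcal S}$ be given. Then there are an index $i\in\mathcal S$ and a vector $\gamma$, orthogonal to all the given vectors, such that*

$$\gamma_i\ge\tfrac12,\qquad |\gamma_l|\le K/|\mathcal S|\ \ (l\ne i),\qquad \sum_{l\ne i}|\gamma_l|\le\sqrt{K/2}.$$

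**Proof.** For $A\subset\mathcal S$ with $|A|=2K$, let $\Pi^A$ be the orthogonal projector in $\mathbb R^A$ onto the span of the restrictions of the given vectors, extended by zeros. For $i\in A$, the vector $e_i-\Pi^Ae_i$ is orthogonal to all the given vectors. Moreover,

$$\sum_{l\ne i}(\Pi_{li}^A)^2=\Pi_{ii}^A-(\Pi_{ii}^A)^2\le\tfrac14.$$

Hence its entries other than the $i$th are at most $1/2$ in magnitude, and their $\ell_1$ norm is at most $\sqrt{2K}/2$.

Choose $A$ uniformly at random. Since $\operatorname{tr}\Pi^A\le K$, some index $i$ satisfies $\mathbb E[\Pi_{ii}^A\mid i\in A]\le1/2$. Set $\gamma=\mathbb E[e_i-\Pi^Ae_i\mid i\in A]$. The three bounds follow, because $\Pr[l\in A\mid i\in A]\le2K/|\mathcal S|$ for $l\ne i$. □

**Theorem 5.2** *Let $K$ be a positive integer. Every deterministic algorithm that decides all problems in $\mathcal Q(m,n)$ needs at least $K$ evaluations on some problem, in each of the following cases:*

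*(a) $m-1\ge1200K^{7/2}$ and $n=3K(K+1)^{m-1}$;*

*(b) $m-1\ge600K^4$ and $n=3K$.*

*This holds even for extended evaluations at arbitrary points of $\mathbb R^n$, with multipliers of either sign.*

**Proof.** We first prove (a). Let $m'=m-1$ and $C=m'/(16\sqrt K)$, so that $C\ge75K^3$. In this proof $l$ ranges over $1,\dots,m'$.

Decompose $\mathbb R^n$ into orthogonal subspaces $\mathcal E_\beta$ of dimension $3K$, one for each $\beta\in\{0,\dots,K\}^{m'}$. Let $D_l$ be the matrix that acts on $\mathcal E_\beta$ as multiplication by $\beta_l$. We will choose orthonormal vectors $u_1,\dots,u_K$ and vectors $\gamma^1,\dots,\gamma^K\in\mathbb R^{m'}$. Given these, define the links $\xi_j=u_j-u_{j+1}$ for $j<K$ and $\xi_K=u_K$, and let

$$H_l^t=D_l+C\sum_{j\le t}\gamma_l^j\,\xi_j\xi_j^T.$$

*Problem $t$* has the constraints

$$g_l(x)=3-x^TH_l^tx\ge0,\qquad g_m(x)=3\sqrt K\,u_1^Tx-2\ge0.$$

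Write $\bar\gamma_l^j=\max\{-\gamma_l^j,0\}$, with $\bar\gamma^0=0$.

*The construction.* We choose $(\gamma^j,u_j)$ after the algorithm has submitted its first $j-1$ queries $(x_t,\lambda_t,p_t)$, and before we answer the last of them. Let

$$\mathcal S_j=\Big\{l:\ \sum_{t<j}\bar\gamma_l^t\le\sqrt2\,K^{3/2}/m'\Big\}.$$

By induction, each earlier $\bar\gamma^t$ has $\ell_1$ norm at most $\sqrt{K/2}$, so $|\mathcal S_j|\ge m'/2\ge2K$. We apply Lemma 5.1 to the restrictions of $\lambda_1,\dots,\lambda_{j-1}$ to $\mathcal S_j$ and extend the result by zeros. This gives a vector $\gamma^j$ and an index $i_j$ with $\gamma_{i_j}^j\ge1/2$. Since $\gamma^j$ is supported on $\mathcal S_j$, for every $l$ we have

$$\bar\gamma_l^j\le\frac{2K}{m'},\qquad \sum_{t\le j}\bar\gamma_l^t\le\frac{\sqrt2K^{3/2}+2K}{m'}\le\frac{4K^{3/2}}{m'}. \tag{5.1}$$

Next we set

$$\beta_l^j=\lceil2C(\bar\gamma_l^{j-1}+\bar\gamma_l^j)\rceil, \tag{5.2}$$

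which is at most $K$ by (5.1). We take $u_j$ to be a unit vector in $\mathcal E_{\beta^j}$ that is orthogonal to $x_t$, $p_t$ and $u_t$ for all $t<j$. This is possible because there are fewer than $3K$ conditions.

Query $t\le K-1$ is answered according to Problem $t$, which is determined at that time. If the algorithm stops early, we complete the construction with arbitrary queries.

*Consistency.* If $j>t$, then $\xi_j$ is orthogonal to $x_t$ and $p_t$, and $\sum_l(\lambda_t)_l\gamma_l^j=0$. Link $j$ therefore has no effect on the values, gradients, Hessian-vector products or Lagrangian Hessian in query $t$. Consequently, Problems $K-1$ and $K$ both agree with all $K-1$ answers.

*Convexity.* We have $(\xi_j^Tx)^2\le2(u_j^Tx)^2+2(u_{j+1}^Tx)^2$, with $u_{K+1}=0$. The $u_j$ are orthonormal eigenvectors of $D_l\succeq0$, so (5.2) gives

$$C\sum_j\bar\gamma_l^j(\xi_j^Tx)^2\le\sum_j\beta_l^j(u_j^Tx)^2\le x^TD_lx.$$

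Hence, for every $t$,

$$x^TH_l^tx\ge C\sum_{j\le t}\max\{\gamma_l^j,0\}\,(\xi_j^Tx)^2\ge0. \tag{5.3}$$

Thus all the $g_l$ are concave. Also, $\sum_{i=1}^m\|\nabla g_i(0)\|_2=3\sqrt K\le m$.

*Problem $K-1$ is strictly feasible.* The unit vector $\bar x=K^{-1/2}\sum_ju_j$ is orthogonal to $\xi_1,\dots,\xi_{K-1}$. By (5.1) and (5.2),

$$\bar x^TH_l^{K-1}\bar x=\frac1K\sum_j\beta_l^j\le1+\frac{4C}K\cdot\frac{4K^{3/2}}{m'}=2.$$

Hence $g_l(\bar x)\ge1$ for all $l$, and $g_m(\bar x)=1$.

*Problem $K$ has $\hat v>1$.* Suppose that $v(x)\le1$. Then $x^TH_l^Kx\le4$ for all $l$. Taking $l=i_j$ in (5.3) gives $|\xi_j^Tx|\le\sqrt{8/C}$ for every $j$. Since $u_1=\sum_j\xi_j$ and $C>72K^3$,

$$g_m(x)\le3K^{3/2}\sqrt{8/C}-2<-1,$$

which contradicts $v(x)\le1$.

Both problems therefore belong to $\mathcal Q(m,n)$. They have opposite answers, and $K-1$ evaluations do not distinguish them. This proves (a).

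For (b), take $C=m'/(8K)\ge75K^3$, and use a single subspace with $D_l=I$ and $\beta_l^j=1$. By (5.1), $2C(\bar\gamma_l^{j-1}+\bar\gamma_l^j)\le1$, so (5.3) still holds. In this case $\bar x^TH_l^{K-1}\bar x=1$, and the rest of the argument is unchanged. □

In summary, the least number of evaluations with which a deterministic algorithm can decide $\mathcal Q(m,n)$ for all $n$ lies between $\Omega(m^{2/7})$ and $O(m^{2/7}\log^{7/3}m)$. When $n$ is restricted to be polynomial in $m$, our results place the deterministic exponent between $1/4$ and $2/7$. We have not proved a lower bound for randomized methods, nor that the factor $\log(2+\Delta_0/\epsilon)$ in (4.2) is necessary.

## References

[1] D. Adil, B. Bullins, and S. Sachdeva. Unifying width-reduced methods for quasi-self-concordant optimization. arXiv:2107.02432, 2021.

[2] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178:327–360, 2019.

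[3] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[4] J. V. Burke, F. E. Curtis, and H. Wang. A sequential quadratic optimization algorithm with rapid infeasibility detection. *SIAM Journal on Optimization*, 24(2):839–872, 2014.

[5] R. H. Byrd, F. E. Curtis, and J. Nocedal. Infeasibility detection and SQP methods for nonlinear optimization. *SIAM Journal on Optimization*, 20(5):2281–2299, 2010.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[7] H. H. Chin, A. Madry, G. Miller, and R. Peng. Runtime guarantees for regression problems. arXiv:1110.1358, 2011.

[8] P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *Proceedings of STOC*, 2011.

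[9] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proceedings of ITCS*, 2015.

[10] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[11] Y.-H. Dai, X.-W. Liu, and J. Sun. A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs. arXiv:1807.02900, 2018.

[12] Y.-H. Dai and L. Zhang. Optimization with least constraint violation. arXiv:2010.02493, 2020.

[13] N. Doikov and Yu. Nesterov. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.

[14] S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[15] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

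[16] N. S. Manoj. A geometric approach to problems in optimization and data science. arXiv:2504.16270, 2025.

[17] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46(6A):2871–2903, 2018.

[18] Y. Nabou and I. Necoara. Moving higher-order Taylor approximations method for smooth constrained minimization problems. arXiv:2402.15022, 2024.

[19] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 441:152–167, 2014.

[20] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[22] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

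[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
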